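\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A sharp lower bound for $A_4(n,d,w)$ at fixed distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the leading term of Polak's quadruple bound $A_4(n,d,w)$
for binary constant weight codes when $d\ge4$ is even and fixed and
$n\to\infty$. Its ratio to Delsarte's bound tends to $1$, uniformly in
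$w$. For $d=6$ and $w/n\to8/19$, both bounds are
$(4.009\ldots+o(1))\,n^{-2}\binom nw$, so the gain of about $10\%$ at
$(19,6,8)$ disappears at large length. For unrestricted binary codes
of fixed odd distance, the quadruple bound is asymptotic to the
sphere-packing bound. The proof constructs feasible solutions of the
semidefinite program.
\end{abstract}

\maketitle

\section{Introduction and main result}

Write $A(n,d,w)$ for the largest number of binary words of length $n$
and weight $w$ at mutual Hamming distance at least $d$. Polak
\cite{Polak} studies upper bounds $A_2\ge A_3\ge B_4\ge A_4$ on this
number, of which $A_2$ is Delsarte's bound \cite{Delsarte}. At
$(19,6,8)$ the first three have integer parts $751$, $718$ and $693$
\cite[Table~2]{Polak}, and Chang \cite{Chang} found
$A_4(19,6,8)\approx673.04$. We determine how much quadruples can gain
when $d$ stays fixed and the length grows.

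For $0<\alpha<1/2$, let $\mu_\alpha$ be the law of
$(1-2\alpha)J-\alpha$, where the integer $J\ge0$ satisfies
$\Pr(J\ge j)=(\alpha/(1-\alpha))^j$. Let $\mu_{1/2}$ be the
exponential law of mean $1/2$, shifted by $-1/2$. Put $\gamma_e(0)=e!$
and
\[
\gamma_e(\alpha)=\bigl(\alpha(1-\alpha)\bigr)^{-e}\,
\inf_q\int q\,d\mu_\alpha\qquad(0<\alpha\le1/2),
\]
where $q$ runs over the monic polynomials of degree $e$ that are
nonnegative on $\supp\mu_\alpha$.

\begin{theorem}\label{thm:main}
Fix $e\ge1$ and $d=2e+2$. Let $n\to\infty$ with $e\le w\le n/2$ and
$w/n\to\alpha$. Then each of $A_2$, $A_3$, $B_4$ and $A_4$ at
$(n,d,w)$ equals
\[
\bigl(\gamma_e(\alpha)+o(1)\bigr)\,n^{-e}\binom nw .
\]
In particular, for this fixed $d$ we have $A_4(n,d,w)/A_2(n,d,w)\to1$
uniformly in $w$. For $d=6$ and $\alpha=8/19$ the constant is
$15523/3872=4.009\ldots$.
\end{theorem}

The proof also applies to the quadruple bound $A_4(n,d)$ of Gijswijt,
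Mittelmann and Schrijver \cite{GMS} for unrestricted codes.

\begin{theorem}\label{thm:cube}
For fixed $e\ge1$ and $n\to\infty$, we have
$A_4(n,2e+1)=(1+o(1))\,2^n/\binom ne$.
\end{theorem}

Both theorems are asymptotic statements about the programs. They do
not produce codes, and they do not cover $A_k$ for $k\ge5$.

The earlier lower bounds on $A_4$ at fixed distance that we know of
come from codes. These give the right constant when they meet the
packing bound: for example for fixed $w$ \cite{Rodl}, for $d=4$ and
$w=o(n)$ \cite{GS}, and for $e=1$ in Theorem~\ref{thm:cube}
\cite{KP}. In general, the codes of Graham and Sloane \cite{GS} give
the constant $1$ in place of $\gamma_e(\alpha)$. For $d=6$ and $n$ a
power of $4$, translates of the Preparata code \cite{Preparata} give
the constant $2$. To our knowledge, the leading constant of $A_4$ was
not known for any $\alpha>0$, or for any $e\ge3$ in
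Theorem~\ref{thm:cube}. For lower bounds on Delsarte's program when
$d$ is proportional to $n$, see \cite{Samorodnitsky,Salmon}.

We extend a nearly optimal solution for pairs to triples and
quadruples. Such extensions were developed for quadratic forms on the
hypercube by Mohanty, Raghavendra and Xu \cite{MRX} and by Kunisky
\cite{Kunisky}, and our main terms are sums over trees, as in
\cite{Kunisky}. Related lower bounds for independent sets in sparse
random graphs are in \cite{JPRTX,KPX}. To keep the leading constant we
add terms attached to Hamming spheres of radius $e$, suggested by
Rosenfeld's functional for hard spheres \cite{Rosenfeld}. The laws
$\mu_\alpha$ are the limiting spectra of Johnson graphs, found by Hora
\cite{Hora}.

\section{The bounds \texorpdfstring{$A_2$ and $A_4$}{A2 and A4}}

Let $F\subseteq\{0,1\}^n$. Following \cite{GMS,Polak}, call a function
$x$ on the subsets of $F$ of size at most $k$ feasible if
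$x(\varnothing)=1$, if $x$ vanishes on sets of minimum distance less
than $d$, and if for each $D$ the matrix $(x(C\cup C'))$, indexed by
the sets $C\supseteq D$ with $|D|+2|C\setminus D|\le k$, is positive
semidefinite. Then $A_k$ is the largest value of $\sum_ux(\{u\})$. The
words of weight $w$ give $A_k(n,d,w)$, and the whole cube gives
$A_k(n,d)$. Since $A_2\ge A_3\ge B_4\ge A_4$
\cite[Proposition~1.1]{Polak}, we only need to treat $A_2$ and $A_4$.

Until the proofs of the theorems, $d=2e+2$ and we are in one of two
cases.
\begin{itemize}
\item[(J)] $F$ consists of the words of weight $w\le n/2$, with
$w/n\to\alpha>0$, and $\cG$ is the group of coordinate permutations.
\item[(H)] $F$ consists of the words of even weight, and $\cG$ is
generated by the coordinate permutations and the translations by $F$.
\end{itemize}
The Hamming distance $|u-v|$ is even on $F$. We call $u,v\in F$
\emph{close}, and write $u\sim v$, if $|u-v|\le2e$; this includes
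$u=v$. A tuple is \emph{free} if no two of its entries are close.

Consider commuting variables $\xi_u$ $(u\in F)$ subject to
$\xi_u\xi_v=\delta_{uv}\xi_u$ for $u\sim v$. The monomials
$\xi_S=\prod_{u\in S}\xi_u$ with $S$ free form a basis of the resulting
algebra. Let $L$ be a linear functional on the elements of degree at
most $4$, with $L(1)=1$. The function $x(S)=L(\xi_S)$ is feasible for
$A_4$ if
\begin{align}
L(f^2)&\ge0 &&(\deg f\le2),\label{eq:C0}\\
L(\xi_u\xi_vf^2)&\ge0 &&(u\not\sim v,\ \deg f\le1),\label{eq:C2}\\
L(\xi_S)&\ge0 &&(S\text{ free},\ |S|=4).\label{eq:C4}
\end{align}
These are the conditions for $|D|=0,2,4$. They imply those for odd
$|D|$ because $\xi_u^2=\xi_u$.

We need some notation for estimates. The \emph{span} $s(\bu)$ of a
tuple of words is the number of coordinates in which they do not all
agree. The \emph{leg} $\ell_z$ of $z$ in a triple $(z,a,b)$ is the
number of coordinates in which $z$ differs from both $a$ and $b$. Thus
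$|a-b|=\ell_a+\ell_b$ and $s(z,a,b)=\ell_z+\ell_a+\ell_b$.

A \emph{kernel} is a $\cG$-invariant real function of a fixed number
of words that vanishes when their span exceeds a constant independent
of $n$, its \emph{range}. Arguments named $c,c'$ lie in $\{0,1\}^n$,
and from Section~\ref{sec:pairs} on all others lie in $F$. Set
\[
[Y]=\max_{\bu}|Y(\bu)|\,n^{s(\bu)/2},
\]
and write $Y\approx Y'$ if $[Y-Y']=O(n^{-1/2})$. For four words, let
$t(uv;ab)$ be the number of coordinates in which the integer vectors
$u+v$ and $a+b$ differ, and set
\[
[Y]_*=\max|Y(u,v,a,b)|\,n^{t(uv;ab)/2}.
\]
The difference $s-t$ counts the coordinates in which $u$ differs from
$v$ and $a$ differs from $b$. Hence $[Y]_*\le[Y]$. The symbol
$\|\cdot\|$ denotes the Euclidean or the operator norm, and
\emph{near} means within a bounded distance. Implied constants do not
depend on $n$ or on the words involved, and $n$ is always large.

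\begin{lemma}\label{lem:count}
Let $Y,Y'$ be kernels, and let $\bu,\bv$ denote nonempty tuples.
\begin{enumerate}
\item[(a)] The contraction $Y''(\bu,\bv)=\sum_zY(\bu,z)Y'(z,\bv)$
satisfies $[Y'']=O([Y][Y'])$. If $Y$ has four arguments and $Y'$ has
two, contraction in any argument of $Y$ also gives
$[Y'']_*=O([Y]_*[Y'])$.
\item[(b)] We have $\sum_{\bv}Y(\bu,\bv)^2=O(n^{-s(\bu)}[Y]^2)$. If all
arguments lie in $F$, then $[Y]^2=O(\sum_{\bv}Y(z,\bv)^2)$ for each
$z\in F$.
\item[(c)] A matrix supported near a word $z$, with $(a,b)$ entry
$O(\eta\,n^{-|a-b|/2})$, has norm $O(\eta)$.
\item[(d)] If $Y$ is a kernel on $F^4$ of range $r$, viewed as a matrix
on $F^2$, then $\tr Y^j=O(|F|\,n^r[Y]_*^j)$ for each fixed $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a tuple of bounded span, $O(n^m)$ words increase its span by
$m$. If $z$ increases the span of $(\bu,\bv)$ by $m$, then
$s(\bu,z)+s(z,\bv)\ge s(\bu,\bv)+2m$. If it increases the span of
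$(u,v,a,b)$ by $m$, then $|u-z|+t(zv;ab)\ge t(uv;ab)+2m$. Both
inequalities hold coordinate by coordinate, and they give (a).

The same count gives the first part of (b). The second part holds
because a tuple $(z,\bv)$ of bounded span $s$ has $\Omega(n^s)$ images
under the stabilizer of $z$.

For (c), split the matrix according to the three legs of $(z,a,b)$.
Each piece has $O(n^{\ell_b})$ nonzero entries per row and
$O(n^{\ell_a})$ per column. Its norm is at most the geometric mean of
its largest absolute row and column sums.

For (d), there are $O(|F|n^m)$ closed chains of $j$ pairs with total
span $m$, and $m$ is bounded for those that contribute. The two words
of the first pair differ in at most $r$ coordinates. In every other
nonconstant coordinate, the sum of the pair changes at least twice
around the chain. So the values of $t$ along the chain add up to at
least $2(m-r)$.
\end{proof}

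\section{The program for pairs}\label{sec:pairs}

Let $X$ be $1/n$ times the adjacency matrix of the graph on $F$ that
joins words at distance $2$. This is a Johnson graph or a halved cube.
Both are distance-transitive, so $I,X,\dots,X^e$ span the invariant
matrices supported on close pairs; see \cite[Chapter~9]{BCN} for this
and for the eigenvalues. Let $\theta_n$ be the row sum of $X$ and
$\mu_n$ its eigenvalue distribution.

In case (J), the eigenvalues are $(j(n-2w+j+1)-w)/n$ for $0\le j\le w$.
The proportion with index at least $j$ is $\binom n{w-j}/\binom nw$.
For $\alpha<1/2$ this tends to $(\alpha/(1-\alpha))^j$. For
$\alpha=1/2$ and $j=O(\sqrt n)$ it is
$\exp(-(2+o(1))j(n-2w+j)/n)$, and the gaps between the eigenvalues
tend to $0$. Put $\mu=\mu_\alpha$ and $\kappa=\alpha(1-\alpha)$.

In case (H), the eigenvalues are $((n-2j)^2-n)/(2n)$, with $j$
binomially distributed. Let $\mu$ be the law of $(\zeta^2-1)/2$ for a
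standard normal $\zeta$, and put $\kappa=1/2$.

In both cases $\theta_n/n\to\kappa$ and $\mu_n\to\mu$ weakly. Each
moment of $\mu_n$ is bounded, by Lemma~\ref{lem:count}(a), so the
moments converge as well. All eigenvalues are at least $-1/2$, and
those in a bounded interval lie within $o(1)$ of $\supp\mu$. Define
\[
\gamma^*=\kappa^{-e}\inf_q\int q\,d\mu,
\]
over monic $q$ of degree $e$ that are nonnegative on $\supp\mu$. This
number is positive, since $\int|q|\,d\mu$ is a norm on the polynomials
of degree at most $e$.

\begin{proposition}\label{prop:pairs}
We have $A_2\le(\gamma^*+o(1))|F|/n^e$. If $0<\gamma<\gamma^*$ is fixed
and $p=\gamma/n^e$, then there are a constant $\varepsilon>0$ and a
symmetric kernel $\Gamma$ on $F^2$ with
\[
[\Gamma]=O(1),\qquad\Gamma\succeq\varepsilon I,\qquad
\Gamma_{uv}=\delta_{uv}-p\quad(u\sim v).
\]
\end{proposition}

\begin{proof}
Take $q$ as in the definition of $\gamma^*$ and $\eta>0$. The matrix
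$Y=q(X)+\eta I$ is positive semidefinite and supported on close pairs.
Its diagonal is constant and tends to $\int q\,d\mu+\eta$, and
$Y\succeq(q(\theta_n)+\eta)\one\one^\tp/|F|$. A feasible solution for
$A_2$ satisfies $L(\xi\xi^\tp)\succeq L(\xi)L(\xi)^\tp$. If its value is
$A$, pairing with $Y$ gives $Y_{uu}A\ge(q(\theta_n)+\eta)A^2/|F|$. This
proves the upper bound.

For $q$ of degree at most $e$, with coefficient $q_e$ in degree $e$,
put $\Lambda(q)=\int q\,d\mu-\gamma\kappa^eq_e$. If $q\ne0$ is
nonnegative on $\supp\mu$, then $q_e\ge0$ and $\Lambda(q)>0$. Consider
the convex cone of functionals $q\mapsto\int q\sigma\,d\mu$, where
$\sigma(t)$ is a sum of squares of polynomials plus
$2\varepsilon(1+t^2)^e$ for some $\varepsilon>0$. If $\Lambda$ were
outside this cone, separation would give $q\ne0$ with $\Lambda(q)\le0$
and $\int q\phi^2\,d\mu\ge0$ for all polynomials $\phi$. But $\mu$ has
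exponential tails, so polynomials are dense in $L^2((1+t^2)^e\mu)$.
Hence $q\ge0$ on $\supp\mu$, a contradiction. Thus some such $\sigma$
represents $\Lambda$.

Let $\sigma_n$ be the polynomial of degree at most $e$ with
\[
\int t^i(\sigma+\sigma_n)\,d\mu_n=\int t^i\,d\mu_n-p\,\theta_n^i
\qquad(0\le i\le e).
\]
The right side tends to $\Lambda(t^i)$, and the Hankel matrices of
$\mu$ are nonsingular. So the coefficients of $\sigma_n$ tend to $0$,
and $\Gamma=(\sigma+\sigma_n)(X)\succeq\varepsilon I$.
Lemma~\ref{lem:count}(a) gives $[\Gamma]=O(1)$. The displayed equations
say that the invariant matrix $\Gamma-I+p\one\one^\tp$ is orthogonal to
$I,X,\dots,X^e$. It therefore vanishes on close pairs.
\end{proof}

\section{Third and fourth moments}

Fix $\gamma$, $p$ and $\Gamma$ as in Proposition~\ref{prop:pairs}, and
write $\Gamma=I+ph$. Then $h_{uv}=-1$ for $u\sim v$, and otherwise
$h_{uv}=O(n^{e-|u-v|/2})=O(1/n)$. In both cases
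\begin{equation}\label{eq:h}
\sqrt p\,|h_{uv}|=O\bigl(n^{-i/4-|i-2e|/4}\bigr),\qquad i=|u-v|.
\end{equation}
By Lemma~\ref{lem:count}(c), the rows of $\Gamma$ near any one word
form a matrix of norm $O(1)$. We use this without further comment.

For a word $c$ at distance $e$ from some word of $F$, put
\[
\chi_c(u)=n^{-e/2}\,\one[|u-c|=e],\qquad g_c=\Gamma\chi_c .
\]
Sums over $c$ run over these words. As kernels in $(c,u)$, both
satisfy $[\,\cdot\,]=O(1)$. On the sphere $|u-c|=e$ we have
$g_c=\lambda_c\chi_c$, where
$\lambda_c=1-\gamma\|\chi_c\|^2=\chi_c^\tp\Gamma\chi_c/\|\chi_c\|^2$
lies in $[\varepsilon,1]$. A tuple of $j\in\{3,4\}$ words of $F$ is a
\emph{star} if it lies on one such sphere and has span $je$.

\begin{lemma}\label{lem:approx}
Let $j\in\{3,4\}$.
\begin{enumerate}
\item[(a)] The kernel $p^{j/2}h_{u_1u_2}h_{u_2u_3}\cdots h_{u_ju_1}$
satisfies $[\,\cdot\,]=O(1)$. It is $\approx0$ outside the cycles that
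have span $je$ and all sides of length $2e$.
\item[(b)] We have
$\sum_c\chi_c^{\otimes j}\approx n^{-je/2}\,\one[\mathrm{star}]$.
\item[(c)] If $Y(c,c')$ is a kernel with $[Y]=O(1)$, then, as kernels
in $(u,c,c',v)$,
\[
\one[u\sim v]\,g_c(u)Y(c,c')g_{c'}(v)\approx
\delta_{cc'}Y(c,c)\lambda_c^2\,\chi_c(u)\chi_c(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The span of a cycle is at most half its perimeter, so (a) follows from
\eqref{eq:h}.

For (b), suppose that a centre $c$ contributes and increases the span
$s$ of the tuple by $m$. Then $s\le j(e-m)$. These centres contribute
$O(n^{m-je/2})$ in total, which is $O(n^{-(s+1)/2})$ unless $m=0$ and
$s=je$. In that case the tuple is a star and $c$ is its majority word.

For (c), if $|u-c|<e$, then $u$ is close to the whole sphere. Hence
$g_c(u)=-p\sum_v\chi_c(v)=O(n^{-e/2})$, which gains a factor
$n^{-1/2}$. The same holds if $|v-c'|<e$. If the path $u,c,c',v$ is
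longer than $2e\ge|u-v|$, its span is less than its length, with the
same gain. The only remaining case is $c=c'$ with $u$ and $v$ on the
sphere, where the two sides agree.
\end{proof}

Put $y_u=(\xi_u-p)/\sqrt p$. The products $y_S$ with $S$ free also form
a basis, so we may prescribe $L$ on them arbitrarily. For $u\sim v$ the
defining relation becomes
\begin{equation}\label{eq:R}
y_uy_v=\Gamma_{uv}+\sum_zR(uv;z)y_z,\qquad
R(uv;z)=\frac{\delta_{uz}\delta_{vz}}{\sqrt p}
-\sqrt p\,(\delta_{uz}+\delta_{vz}).
\end{equation}
We set $L(1)=1$, $L(y_u)=0$ and $L(y_uy_v)=\Gamma_{uv}$, which agrees
with \eqref{eq:R}. Thus $L(\xi_u)=p$.

Kernels on $F^3$ will be viewed as $F^2\times F$ matrices. With
$\beta_c=-\gamma^{3/2}\lambda_c^{-2}$, define
\[
N_0(uv;z)=p^{-1/2}\Gamma_{uz}\Gamma_{vz},\qquad
N_1(uv;z)=\sum_c\beta_c\,g_c(u)g_c(v)\chi_c(z),\qquad N=N_0+N_1.
\]
We have $[N_1]=O(1)$. The kernels $N_0\Gamma$ and $\widetilde T=N\Gamma$
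are symmetric in their three arguments. On the set $u\sim v$,
Lemma~\ref{lem:approx} gives
\[
N_0-R=p^{3/2}h_{uz}h_{vz}\approx p^{3/2}\one[\mathrm{star}]
\approx\gamma^{3/2}\sum_c\chi_c^{\otimes3}\approx-N_1 ,
\]
so that
\begin{equation}\label{eq:NR}
\one[u\sim v]\,(N-R)\approx0.
\end{equation}

Let $T(z,a,b)=L(y_zy_ay_b)$, with values on free triples still to be
chosen, and put $T'=T-N_0\Gamma$. The covariance conditional on
$\xi_z=1$ is
\[
C_z(a,b)=\frac{L(\xi_zy_ay_b)}p-\frac{L(\xi_zy_a)L(\xi_zy_b)}{p^2}
=\Gamma_{ab}+\frac{T(z,a,b)}{\sqrt p}-\frac{\Gamma_{az}\Gamma_{bz}}p .
\]
Let $\Delta_z$ be the diagonal matrix with entries $h_{za}$, let
$\Theta_z(a,b)=p^{-1/2}T'(z,a,b)$, and let $P_z$ be the coordinate
projection onto the words close to $z$. Then
\begin{equation}\label{eq:Cz}
C_z=\Gamma+\Gamma\Delta_z\Gamma+\Theta_z,\qquad C_zP_z=0.
\end{equation}
The second identity holds for every choice on free triples, because
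$\xi_zy_b$ is a multiple of $\xi_z$ when $b\sim z$. Note that
$\|\Delta_z+P_z\|=O(1/n)$. Let $Z_z$ be the inverse of $P_z\Gamma P_z$
on the image of $P_z$, extended by zero. Its norm is at most
$1/\varepsilon$.

\begin{lemma}\label{lem:third}
The values on free triples can be chosen so that $T$ is a kernel,
$T\approx\widetilde T$, and
\begin{equation}\label{eq:Schur}
C_z=\Gamma-\Gamma Z_z\Gamma+E_z,\qquad\|E_z\|=O(n^{-1/2}),
\end{equation}
with $E_z$ supported near $z$. In particular, $[T']$,
$\|C_z-\Gamma\|$ and $\|\Theta_z\|$ are $O(1)$.
\end{lemma}

\begin{proof}
For $u\sim v$, the row $(u,v)$ of $T$ is that of $R\Gamma$. By
\eqref{eq:NR}, $T\approx\widetilde T$ on the triples that are not free.
Replacing $T$ by $\widetilde T$ in the formula for $C_z$ gives
\[
\widetilde C_z=\Gamma+\Gamma\Bigl(\Delta_z
+p^{-1/2}\sum_c\beta_cg_c(z)\chi_c\chi_c^\tp\Bigr)\Gamma .
\]
Put $\Pi_z=I-Z_z\Gamma$ and $C_z^\sharp=\Pi_z^\tp\widetilde C_z\Pi_z$.
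We have $\Pi_zP_z=0$ and $P_z\Gamma\Pi_z=0$. So the part $-P_z$ of
$\Delta_z$, and the terms with $|c-z|\le e$, do not contribute to
$C_z^\sharp$. For $|c-z|>e$ we have $p^{-1/2}g_c(z)=O(n^{-1/2})$. The
sum of these terms has norm $O(n^{-1/2})$ by
Lemma~\ref{lem:count}(a,c). Since
$\Pi_z^\tp\Gamma\Pi_z=\Gamma-\Gamma Z_z\Gamma$, the matrix $C_z^\sharp$
has the form required of $C_z$ in \eqref{eq:Schur}.

By Lemma~\ref{lem:count}(b), the matrix
$\widetilde C_zP_z=(\widetilde C_z-C_z)P_z$ has Frobenius norm
$O((pn)^{-1/2})$. The same is then true of
\[
C_z^\sharp-\widetilde C_z=-\Gamma Z_z\widetilde C_z
-\widetilde C_zZ_z\Gamma+\Gamma Z_z\widetilde C_zZ_z\Gamma .
\]
By Lemma~\ref{lem:count}(b) again, the kernel
$T^\sharp(z;a,b)=\sqrt p\,(C_z^\sharp-\widetilde C_z)(a,b)$ is
$\approx0$.

A free triple has at most one leg of length at most $e$. If there is
one, say at $z$, put $T(z,a,b)=\widetilde T(z,a,b)+T^\sharp(z;a,b)$. On
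the other free triples put $T=\widetilde T$. This defines a symmetric
kernel with $T\approx\widetilde T$.

The matrices $C_z$ and $C_z^\sharp$ both vanish where $a\sim z$ or
$b\sim z$, and they agree on free triples with $\ell_z\le e$. If
$a\sim b$ and neither is close to $z$, then $\min(\ell_a,\ell_b)\le e$,
which forces $\ell_z>e$. Hence
$C_z-C_z^\sharp=p^{-1/2}(T-\widetilde T-T^\sharp)(z,\cdot,\cdot)$ is
supported on triples with $\ell_z\ge e+1$. Its entries are
$O(n^{-1-|a-b|/2})$, so its norm is $O(1/n)$ by
Lemma~\ref{lem:count}(c).
\end{proof}

We turn to degree four. Define the $F^2\times F^2$ matrices
\[
Q=N_0\Gamma N_0^\tp+N_0T'^{\,\tp}+T'N_0^\tp+N_1\Gamma N_1^\tp,\qquad
\Xi=N_0N_0^\tp .
\]
The kernel $\Xi$ is symmetric in its four arguments, and so is
\begin{equation}\label{eq:Utilde}
\widetilde U(u,v,a,b)=Q(uv;ab)+Q(ua;vb)+Q(ub;va)-2\Xi
+\sum_c\beta'_c\,g_c^{\otimes4},
\end{equation}
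where
\[
\beta'_c=-2\lambda_c^{-2}\bigl(\gamma^2
+\beta_c^2\lambda_c^3\|\chi_c\|^2\bigr).
\]
Define $U$ by
\[
L(y_uy_vy_ay_b)=\Gamma_{uv}\Gamma_{ab}+\Gamma_{ua}\Gamma_{vb}
+\Gamma_{ub}\Gamma_{va}+U(u,v,a,b),
\]
and complete the definition of $L$ by requiring $U=\widetilde U$ on
free quadruples.

Write $H(uv;ab)=\Gamma_{ua}\Gamma_{vb}+Q(ua;vb)-\Xi$. Expanding $Q$
gives
\begin{equation}\label{eq:H}
\begin{split}
H(uv;ab)={}&\Gamma_{ua}\Gamma_{vb}
+\sum_{z,z'}\Gamma_{uz}\Gamma_{az}h_{zz'}\Gamma_{vz'}\Gamma_{bz'}\\
&+\sum_z\Gamma_{uz}\Gamma_{az}\Theta_z(v,b)
+\sum_{z'}\Gamma_{vz'}\Gamma_{bz'}\Theta_{z'}(u,a)+H_1(uv;ab),
\end{split}
\end{equation}
where
\[
H_1(uv;ab)=\sum_{c,c'}\beta_c\beta_{c'}(\chi_c^\tp\Gamma\chi_{c'})\,
g_c(u)g_c(a)g_{c'}(v)g_{c'}(b).
\]
With $T''=T-N\Gamma\approx0$, we also have
\begin{equation}\label{eq:Q}
Q=N\Gamma N^\tp+N_0T''^{\,\tp}+T''N_0^\tp
\approx N\Gamma N^\tp+NT''^{\,\tp}+T''N^\tp .
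\end{equation}

\begin{lemma}\label{lem:fourth}
The difference $U-\widetilde U$ is a kernel with
$[U-\widetilde U]=O(1)$ and $[U-\widetilde U]_*=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
The difference is symmetric and vanishes on free quadruples. It
suffices to prove the bounds on the set $a\sim b$, provided that the
second is proved for every ordering of the four arguments. All kernels
below are restricted to this set. There \eqref{eq:R} gives
$U=TR^\tp-\Gamma_{ua}\Gamma_{vb}-\Gamma_{ub}\Gamma_{va}$, which is a
kernel. Hence
\begin{equation}\label{eq:diff}
\widetilde U-U=(Q-TR^\tp)+H(uv;ab)+H(uv;ba)
+\sum_c\beta'_cg_c^{\otimes4}.
\end{equation}
The row $(a,b)$ of $T''$ is that of $(R-N)\Gamma$. So \eqref{eq:Q} and
\eqref{eq:NR} give $Q-TR^\tp\approx T''(N-R)^\tp\approx0$.

Next consider $H$. By \eqref{eq:Cz},
\begin{equation}\label{eq:Theta}
\Theta_z(v,b)=-p\sum_{z'}\Gamma_{vz'}h_{zz'}h_{z'b}\qquad(z\sim b).
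\end{equation}
Substitute $\Gamma_{az}=\delta_{az}+ph_{az}$ and
$\Gamma_{bz'}=\delta_{bz'}+ph_{bz'}$ in the three sums of \eqref{eq:H}.
The term containing both deltas cancels $\Gamma_{ua}\Gamma_{vb}$,
because $h_{ab}=-1$. The terms containing one delta cancel in pairs, by
\eqref{eq:Theta}.

What remains of the second sum is
$\sum_z\Gamma_{uz}\sqrt p\,h_{az}T'(z,v,b)$. Suppose that $z\not\sim b$,
and take legs in $(z,a,b)$. Since $a\sim b$, we have
$\ell_z\ge\ell_a+2$, so \eqref{eq:h} gives
$\sqrt p\,h_{az}=O(n^{-(\ell_a+1)/2})$. Also
$s(z,v,a,b)\le s(z,v,b)+\ell_a$. These $z$ therefore contribute
$\approx0$. For $z\sim b$ we use \eqref{eq:Theta}. Treating the third
sum in the same way, we obtain
\begin{gather*}
H\approx H_1+\sum_{z,z'}\Gamma_{uz}\Gamma_{vz'}Y(z,z',a,b),\\
Y=p^2h_{az}h_{zz'}h_{z'b}\bigl(1-\one[z\sim b]-\one[z'\sim a]\bigr).
\end{gather*}

By Lemma~\ref{lem:approx}(a), $[Y]=O(1)$, and we need only consider
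cycles $a,z,z',b$ with span $4e$ and all sides $2e$. Each nonconstant
coordinate changes exactly twice around such a cycle. It isolates one
word, or separates $\{a,z\}$ from $\{z',b\}$, or separates $\{z,z'\}$
from $\{a,b\}$. As the sides are equal, the last two kinds occur
equally often, say $m$ times each.

If $m\ge1$, then $t<s$ for each of the three ways to pair the four
words. If $m=0$, then $|z-b|+|z'-a|=4e$. In that case either exactly one
of these two pairs is close and $Y=0$, or the quadruple is a star and
$Y=p^2$. Lemma~\ref{lem:approx}(b) now gives
\[
Y\approx\gamma^2\sum_c\chi_c^{\otimes4}+Y',
\]
where $[Y']=O(1)$, and $[Y']_*=O(n^{-1/2})$ for every ordering of the
arguments. These two bounds survive contraction with $\Gamma$.

Put $G_c=g_c(u)g_c(v)\chi_c(a)\chi_c(b)$. The star part of $Y$
contributes $\gamma^2\sum_cG_c$ to $H$. By Lemma~\ref{lem:approx}(c),
\[
H_1\approx\sum_c\beta_c^2\lambda_c^3\|\chi_c\|^2G_c,\qquad
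\sum_c\beta'_cg_c^{\otimes4}\approx\sum_c\beta'_c\lambda_c^2G_c .
\]
By the choice of $\beta'_c$, the multiples of $G_c$ in \eqref{eq:diff}
cancel. Up to $\approx0$, only the two contractions of $Y'$ remain.
\end{proof}

\section{Positivity and an exact feasible solution}

We first show that $L$ satisfies \eqref{eq:C2} and \eqref{eq:C4} with
room to spare. We then bound its possible failure in \eqref{eq:C0}, and
remove that failure by a small perturbation.

\begin{lemma}\label{lem:two}
Let $u\not\sim v$ and $f=f_0+\sum_af_1(a)y_a$, and suppose that
$\varphi=\Gamma f_1$ vanishes at all words close to $u$ or $v$. Then
\[
p^{-2}L(\xi_u\xi_vf^2)\ge\tfrac12\bigl(f_0^2+\varepsilon\|f_1\|^2\bigr).
\]
Moreover, $L(\xi_S)=(1+o(1))p^4$, uniformly over free sets $S$ of size
$4$.
\end{lemma}

\begin{proof}
We start with three estimates. First,
\[
\nu_{uv}(z):=p^{-1/2}N_0(uv;z)=h_{uv}(\delta_{uz}+\delta_{vz})+k_{uv}(z),
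\qquad k_{uv}(z)=p\,h_{uz}h_{vz}.
\]
Lemma~\ref{lem:count}(a), applied to $p|h|$, gives
$\|k_{uv}\|_1=O(n^{e-|u-v|/2})=O(1/n)$. The entries of $k_{uv}$ are
$O(p)$. Hence
\begin{equation}\label{eq:nu}
\|\nu_{uv}\|_1=O(1/n),\qquad p^{-1/2}\|k_{uv}\|=O(n^{-1/2}).
\end{equation}
Second, if $[Y]=O(1)$, then Lemma~\ref{lem:count}(b) gives
\begin{equation}\label{eq:slice}
p^{-1}\Bigl(\sum_{\bv}Y(u,v,\bv)^2\Bigr)^{1/2}=O(1/n).
\end{equation}
Third, a free triple has span at least $3e+3$, so
\begin{equation}\label{eq:free}
p^{-3/2}T'=O(n^{-3/2})\quad\text{on free triples}.
\end{equation}

Now expand, using $\xi_u=p(1+y_u/\sqrt p)$. A vector in place of an
argument will mean summation against that vector. The coefficient of
$f_0^2$ in $p^{-2}L(\xi_u\xi_vf^2)$ is $1+h_{uv}$. The coefficient of
$2f_0$ is
\[
p^{-1}T(u,v,f_1)=p^{-1/2}k_{uv}^\tp\varphi+p^{-1}T'(u,v,f_1)
=o(1)\|f_1\|.
\]
The remaining term is
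\[
(1+h_{uv})f_1^\tp\Gamma f_1+\tau(u)+\tau(v)+p^{-1}U(u,v,f_1,f_1),
\]
where
\[
\tau(z)=p^{-1/2}T(z,f_1,f_1)=\varphi(z)^2/p+f_1^\tp(C_z-\Gamma)f_1 .
\]
By \eqref{eq:Schur}, $\tau(u)$ and $\tau(v)$ are $o(1)\|f_1\|^2$. In the
term with $U$, estimate \eqref{eq:slice} lets us discard all kernels
with $[\,\cdot\,]=O(1)$, including $U-\widetilde U$. By
\eqref{eq:Utilde} and \eqref{eq:H}, what is left is
\begin{multline*}
\nu_{uv}^\tp\tau+p^{-3/2}\sum_zT'(u,v,z)\varphi(z)^2\\
+2(\Delta_u\varphi)^\tp(\Gamma-I)\Delta_v\varphi
+2(\Delta_u\varphi)^\tp\Theta_vf_1+2(\Delta_v\varphi)^\tp\Theta_uf_1 .
\end{multline*}
The first term is $\sum_zh_{uz}h_{vz}\varphi(z)^2+O(1/n)\|f_1\|^2$, by
\eqref{eq:nu}. The restriction of $\varphi$ to the words near $u$ or
$v$ has norm $O(\|f_1\|)$. Wherever $\varphi(z)\ne0$, the triple
$(u,v,z)$ is free, so $h_{uz},h_{vz}=O(1/n)$ and \eqref{eq:free}
applies. All five terms are therefore $o(1)\|f_1\|^2$. This proves the
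first assertion.

For the second, it suffices to show that $p^{-3/2}T$ and
$p^{-2}\widetilde U$ are $o(1)$ on free tuples. For $T$, use
\eqref{eq:free} and
\[
p^{-3/2}(N_0\Gamma)(uv;a)=h_{ua}h_{va}+(h\nu_{uv})(a)=O(1/n).
\]
For a free quadruple, at each word at least one of $\nu_{uv}$ and
$\nu_{ab}$ is $O(p)$. Hence
\[
p^{-2}\Xi=p^{-1}\nu_{uv}^\tp\nu_{ab}=O(1/n),\qquad
p^{-2}N_0\Gamma N_0^\tp=p^{-2}\Xi+\nu_{uv}^\tp h\nu_{ab}=O(1/n).
\]
Next, $p^{-2}N_0T'^{\,\tp}=p^{-3/2}\sum_z\nu_{uv}(z)T'(a,b,z)$. The
part containing $h_{uv}$ is $o(1)$ by \eqref{eq:free}. The part
containing $k_{uv}$ is $o(1)$ by the Cauchy--Schwarz inequality,
\eqref{eq:nu} and \eqref{eq:slice}. Finally, Cauchy--Schwarz and
\eqref{eq:slice}, applied to $N_1$, $N_1\Gamma$ and $g_c(u)g_c(v)$, show
that $N_1\Gamma N_1^\tp$ and $\sum_c\beta'_cg_c^{\otimes4}$ are
$O(p^2/n^2)$.
\end{proof}

Below, a symmetric $F\times F$ matrix $f_2$ is also viewed as a vector
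indexed by $F^2$, and $\|f_2\|$ is the Euclidean norm of this vector.

\begin{lemma}\label{lem:zero}
There is a kernel $\cE$ on $F^4$ with $[\cE]_*=O(n^{-1/2})$ and the
following property. If
\[
f=f_0+\sum_uf_1(u)y_u+\sum_{u,v}f_2(u,v)(y_uy_v-\Gamma_{uv}),
\]
where $f_2$ is symmetric and $\Gamma f_2\Gamma$ vanishes on close pairs,
then $L(f^2)\ge2\varepsilon^2\|f_2\|^2+f_2^\tp\cE f_2$.
\end{lemma}

\begin{proof}
Minimizing over $f_0$ and $f_1$ gives
\[
L(f^2)\ge f_2^\tp\bigl(2\,\Gamma\otimes\Gamma+U-T\Gamma^{-1}T^\tp\bigr)f_2 .
\]
By \eqref{eq:Q} and
$T''\Gamma^{-1}T''^{\,\tp}\preceq\varepsilon^{-1}T''T''^{\,\tp}$, we have
$T\Gamma^{-1}T^\tp\preceq Q+\cE_0$ for a kernel $\cE_0\approx0$. Also
$g_c^\tp f_2g_c=\chi_c^\tp\Gamma f_2\Gamma\chi_c=0$, since any two words
on a sphere of radius $e$ are close. Thus
\[
L(f^2)\ge f_2^\tp\bigl(2H+(U-\widetilde U)-\cE_0\bigr)f_2 .
\]
The first term of \eqref{eq:H} contributes at least
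$\varepsilon^2\|f_2\|^2$ to $f_2^\tp Hf_2$. Put
$\psi_z(v)=\sum_u\Gamma_{zu}f_2(u,v)$, so that $P_z\Gamma\psi_z=0$. By
\eqref{eq:Cz} and \eqref{eq:Schur}, the three sums in \eqref{eq:H}
contribute
\[
\sum_z\psi_z^\tp\bigl(2E_z-\Gamma(\Delta_z+P_z)\Gamma\bigr)\psi_z
\ge-Kn^{-1/2}\sum_{|z-v|\le K}\psi_z(v)^2
\]
for a suitable constant $K$. In $H_1$, the terms with $c=c'$ contribute
zero, and the others have $\chi_c^\tp\Gamma\chi_{c'}=O(n^{-1/2})$. After
enlarging $K$, the contribution of $H_1$ is at least
\[
-Kn^{-1/2}\sum_{|c-c'|\le K}(g_c^\tp f_2g_{c'})^2 .
\]
The matrices of the last two sums of squares are contractions, with
$\Gamma$ or with $g$, of the identity matrix on the pairs at distance at
most $K$. That identity matrix has $[\,\cdot\,]_*=1$.
Lemmas~\ref{lem:count}(a) and~\ref{lem:fourth} complete the proof.
\end{proof}

\begin{proposition}\label{prop:feasible}
In cases \textup{(J)} and \textup{(H)}, for each fixed
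$\gamma\in(0,\gamma^*)$ and all large $n$, the program $A_4$ has a
feasible solution with $x(\{u\})=\gamma/n^e$ for every $u\in F$.
\end{proposition}

\begin{proof}
By averaging, we may assume that the matrix $\cE$ is symmetric and is
unchanged by exchanging the two words of either pair. Let $r$ be its
range. For an integer $j$ to be fixed below, put
$V=n^{(2j-1)/4}\cE^{2j}$. Considering each eigenvalue of $\cE$, and
using Lemma~\ref{lem:count}(d), we get
\[
V\succeq0,\qquad\cE+V\succeq-n^{-1/4}I,\qquad
\tr V=O(|F|\,n^{r-j/2}).
\]

Let $P$ be the coordinate projection onto close pairs, and let $Z$ be
the inverse of $P(\Gamma\otimes\Gamma)P$ on the image of $P$, extended
by zero. The projection $\Phi=I-Z(\Gamma\otimes\Gamma)$ changes $f_2$
only on close pairs and preserves symmetry. Its image consists of the
$f_2$ for which $\Gamma f_2\Gamma$ vanishes on close pairs. Its norm is
at most $1+\|\Gamma\|^2/\varepsilon^2=n^{O(1)}$.

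Put $V'=\Phi^\tp V\Phi$. Its rows and columns vanish at close pairs, and
at pairs whose distance exceeds a constant $r'$ independent of $j$. It
is positive semidefinite and invariant, and each orbit of pairs has at
least $|F|$ elements. So its entries are at most
$\tr V'/|F|=O(\|\Phi\|^2n^{r-j/2})$ in absolute value. Define
\[
W(u,v,a,b)=V'(uv;ab)+V'(ua;vb)+V'(ub;va)
\]
on free quadruples, and $W=0$ elsewhere. This function is symmetric in
its four arguments.

If $(W-V')(uv;ab)\ne0$, then each of $a,b$ is within distance $r'+2e$ of
$u$ or $v$. If $W(u,v,a,b)\ne0$, then $b$ is within distance $r'$ of
$u$, $v$ or $a$. Thus the symmetric matrices $W-V'$ and
$W(u,v,\cdot,\cdot)$ have $n^{O(1)}$ nonzero entries per row, with an
exponent independent of $j$. We fix $j$ so large that all of these
matrices have norm $o(p^2)$.

Let $L'$ agree with $L$ up to degree three, and put
$L'(y_S)=L(y_S)+W(S)$ for free $S$ of size four. A product
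$y_uy_vy_ay_b$ that is not free has degree at most three, so its value
is unchanged.

By Lemma~\ref{lem:two}, $L'$ satisfies \eqref{eq:C4}. For \eqref{eq:C2},
note that $\xi_u\xi_vy_a$ is a multiple of $\xi_u\xi_v$ when $a$ is close
to $u$ or $v$. We may thus change $f_1$ at these words, adjusting $f_0$,
without changing $\xi_u\xi_vf$. Since $\Gamma$ is positive definite, we
can arrange that $\Gamma f_1$ vanishes there. Lemma~\ref{lem:two} then
applies, and $W$ changes the left side of its inequality by only
$o(1)\|f_1\|^2$.

For \eqref{eq:C0}, relation \eqref{eq:R} lets us replace $f_2$ by
$\Phi f_2$ without changing $f$, after adjusting $f_0$ and $f_1$. Then
$f_2^\tp V'f_2=f_2^\tp Vf_2$, and Lemma~\ref{lem:zero} gives
\[
L'(f^2)=L(f^2)+f_2^\tp Wf_2
\ge\bigl(2\varepsilon^2-o(1)\bigr)\|f_2\|^2+f_2^\tp(\cE+V)f_2\ge0 .
\]
Hence $x(S)=L'(\xi_S)$ is feasible, and $x(\{u\})=p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
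For $\alpha>0$, Propositions~\ref{prop:pairs} and~\ref{prop:feasible}
give the formula, as $\gamma^*=\gamma_e(\alpha)$. To reach $\alpha=0$,
we first show that
\begin{equation}\label{eq:small}
\gamma_e(\alpha)=e!\,(1-\alpha)^{-e}\qquad\bigl(0<\alpha<1/(e+1)\bigr).
\end{equation}
With $\rho=\alpha/(1-2\alpha)$, the mean of $\binom Ji$ is $\rho^i$. By
binomial inversion, the weights
$\sum_{i=j}^{e-1}(-1)^{i-j}\binom ij\rho^i$ at the points
$j=0,\dots,e-1$ reproduce the moments of $J$ of degree less than $e$.
These weights are nonnegative, because $\rho(e-1)\le1$ makes the
absolute values of the terms nonincreasing. Let $q$ be monic of degree
$e$ and nonnegative on $\{0,1,\dots\}$. Applying the weights to
$q(J)-e!\binom Je$ shows that the mean of $q(J)$ is at least
$e!\rho^e$, with equality for $q(J)=e!\binom Je$. Rescaling gives
\eqref{eq:small}.

Now let $w/n\to0$, and put $m=\lfloor n/(2e)\rfloor$. Apply
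Proposition~\ref{prop:feasible} with length $n+m$ and weight $w+m$, whose
ratio of weight to length tends to $1/(2e+1)$. Restrict the solution to
the words that end in $m$ ones. By \eqref{eq:small}, this gives
$A_4(n,d,w)\ge(e!-o(1))\,n^{-e}\binom nw$. In the other direction, the
$\binom{n-w+e}e$ words whose supports contain a given $(w-e)$-set are
pairwise close. The sum of their variables is idempotent, so its value
in a solution for $A_2$ is at most $1$. Averaging gives
$A_2(n,d,w)\le\binom nw/\binom{n-w+e}e$, which matches the lower bound.

For $w<e$ all the bounds equal $1$, and complementation exchanges $w$
and $n-w$. Uniformity in $w$ therefore follows by passing to
subsequences on which $w/n$ converges.

Finally, $\mu_\alpha$ has mean $0$ and variance $\kappa$, so
$\int q\,d\mu_\alpha=\kappa+q(0)$ for a monic quadratic $q$. For
$\alpha=8/19$ we have $\kappa=88/361$, and the support points on either
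side of $0$ are $-2/19$ and $1/19$. If $q$ is nonnegative at both, so is
the linear function $q(t)-(t+2/19)(t-1/19)$. The least value of $q(0)$
is thus $-2/361$, and $\gamma_2(8/19)=86\cdot361/88^2=15523/3872$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Adding a parity bit identifies the program for $A_4(n,2e+1)$ with case
(H) at length $n+1$. If $q$ is as in the definition of $\gamma^*$, then
$2^eq((\zeta^2-1)/2)$ is monic of degree $2e$ and nonnegative on $\R$.
It equals $|\phi(\zeta)|^2$ for a monic complex polynomial $\phi$ of
degree $e$. Its Gaussian mean is therefore at least $e!$, with equality
for the Hermite polynomial. So $\gamma^*=e!$, and
Propositions~\ref{prop:pairs} and~\ref{prop:feasible} apply.
\end{proof}

\section{Consistency checks}

The following checks are not used in the proofs. For $e=1$ and $e=2$,
Theorem~\ref{thm:cube} agrees with the sizes of the Hamming codes and the
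punctured Preparata codes. For $\alpha<1/(e+1)$, the constant
\eqref{eq:small} is that of the packing bound $\binom n{w-e}/\binom we$.

The coefficients $\beta_c$ and $\beta'_c$ can be tested on one sphere.
The sum of the $\xi_u$ over the sphere about $c$ is idempotent and has
mean $\pi=1-\lambda_c$. It must therefore have the cumulants of a
Bernoulli variable. Keep in $\widetilde T$ and $\widetilde U$ only the
terms that come from the centre $c$ and from words $z$ on its sphere.
The third and fourth cumulants of the sum then become
\begin{align*}
\pi\lambda_c(\lambda_c^2-\pi^2)&=\pi(1-\pi)(1-2\pi),\\
\pi\lambda_c\bigl(3(1-2\pi)^2-2\lambda_c^3-2\pi^3\bigr)
&=\pi(1-\pi)(1-6\pi+6\pi^2),
\end{align*}
which are the Bernoulli values.

\subsection*{Data availability}
No data or computer calculations are used.

\subsection*{Use of AI tools}
This note, including its proofs, was written by an AI model (Claude).

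\end{document}
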